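# Horizon-Free Transfer of Q-Functions and Its Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer in reinforcement learning reuses the Q-function of a solved source task in a new task. Its standard guarantees, the Bellman error test and the bound on the distance between two MDPs, both lose a factor of the horizon $H=1/(1-\gamma)$. We prove horizon-free guarantees for every MDP whose transition kernel has rank $d$, with an arbitrary state space and arbitrary bounded rewards. If the Bellman error of a Q-function is everywhere at most a small fraction $\eta$ of the mean absolute deviation of its temporal difference target, then its relative error is $O(d\eta)$. We then determine how far the normalized optimal Q-function can travel when one component of the task varies. The worst-case length is $\Theta(d\log H)$ for the transitions and $\Theta(d^2)$ for the discount factor. Hence $O(d^2/\varepsilon)$ source Q-functions serve all discount factors, and this number is optimal. The discount bound needs only a Doeblin condition, with no continuity, compactness or mixing assumption.

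## 1 Introduction

Reinforcement learning (RL) learns to control a Markov decision process (MDP) by interacting with it. Q-learning does so by repeatedly moving a Q-function towards a temporal difference target. This is expensive when the horizon is long, so it is natural to reuse a Q-function learned in a similar task.

Wang et al. (2018) ask when such transfer helps. Their target transfer Q-learning takes the source Q-function as the target while a *safe condition* holds. Its design rests on two inequalities. One says that similar MDPs have similar optimal Q-functions. The other says that a small Bellman error implies a small error. Both contain the factor $H$. The transitions must agree to within about $1/H$ before the first says anything, so the theory is weakest where transfer is most needed. The authors also leave function approximation for future work.

In this paper, we study MDPs of rank $d$, which include the linear MDPs used to analyze function approximation. The number of states may be infinite.

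First, we compare the Bellman error with the noise in the target. We prove that this *relative Bellman error* controls the true error with the factor $O(d)$ in place of $H$ (Theorem 1). Changing all transition probabilities by a small relative amount $\eta$ therefore changes the optimal Q-function by a relative amount $O(d\eta)$, at every horizon.

Second, we ask how many sources a whole family of tasks needs. This is controlled by the max norm length of the curve traced by $(1-\gamma)Q^*$. We determine the worst case for each of the three components considered by Wang et al.

| Varying component | Classical bound | Worst-case length at rank $d$, for large $H$ |
|---|---|---|
| reward, along a segment | $1$ | $1$ |
| transitions, along a segment | $H$ | $\Theta(d\log H)$ |
| discount, from $0$ to $1-1/H$ | $\ln H$ | $\Theta(d^2)$ |

The first row is immediate. Theorems 2 and 3 give the other upper bounds, and Theorem 5 shows that they are attained. Theorem 4 turns the discount bound into a safe condition that can be checked from the sources.

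## 2 Related Work

Williams and Baird (1993) bound the error of a value function by its Bellman error. Kearns and Singh (2002) and Csáji and Monostori (2008) bound the effect of changing the model. Feng, Yin and Yang (2019) use such bounds to transfer from an approximate model. Tang et al. (2021) expand values in the discount factor. All of these bounds depend on the horizon.

Horizon-free bounds are known for finite state spaces. O'Cinneide (1993) and Solan (2003) bound the effect of relative perturbations by a multiple of $|\mathcal S|$, and Zhang, Ji and Du (2022) use bounds of this type for horizon-free learning. These are the closest results to Theorem 1. They reflect the fact that values are ratios of positive polynomials of degree about $|\mathcal S|$, so they give nothing on large state spaces.

When the total reward is bounded, finite-horizon values are bounded and monotone in the horizon. Zhang, Lee, Chen and Du (2024) use this to bound their variation in linear MDPs, and Zhou et al. (2026) use it in tabular MDPs. These are the closest results in RL to Theorem 3. Normalized discounted values are not monotone, and our main task there is to bound how much they can fall.

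Bounded variation in the discount factor is the hypothesis used by Mertens and Neyman (1981). It is known for finite models (Bewley and Kohlberg 1976) and for definable operators (Bolte, Gaubert and Vigeral 2015). It can fail in two-player games (Vigeral 2013). Convergence of values holds for uncontrolled chains under Doeblin's condition (Yosida and Kakutani 1941), and for controlled ones under precompactness assumptions (Renault 2011). We know of no earlier bound on the variation in terms of the rank or a Doeblin constant.

Our proofs borrow three ideas: barycentric spanners (Awerbuch and Kleinberg 2008), the discrete Tanaka formula, and the optimal stopping argument behind the maximal ergodic lemma.

## 3 Q-Learning Background

An MDP is $M=(\mathcal S,\mathcal A,P,r,\gamma)$. Here $\mathcal S$ is any measurable space, $\mathcal A$ is finite, $r$ takes values in $[0,1]$, and $0\le\gamma<1$. Functions are bounded and measurable, and $\|\cdot\|$ is the sup norm. We write $x_+=\max(x,0)$ and $x_-=(-x)_+$.

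We say that $M$ has **rank at most $d$** if the measures $P(\cdot|s,a)$ span a space of dimension at most $d$. This holds for MDPs with $d$ states and for linear MDPs with $d$ features (Jin et al. 2020). It places no restriction on $r$.

We normalize values by $1-\gamma$. Thus $q^*=(1-\gamma)Q^*$ and $v^*=\max_a q^*$ lie in $[0,1]$, and
$$q^*=(1-\gamma)r+\gamma Pv^*.$$
Some stationary deterministic policy is optimal. The value $v^\pi_\gamma$ of a stationary policy is the fixed point of $T^\pi_\gamma u=(1-\gamma)r^\pi+\gamma P^\pi u$.

We use the following **comparison principle**. Suppose that $y\le T^\pi_\gamma y$ and $u\ge T^\pi_\gamma u$ outside a possibly empty set $U$, and that $y\le u$ on $U$. Then $y\le u$ everywhere, because $\|(y-u)_+\|\le\gamma\|(y-u)_+\|$.

For a function $q$ with $v=\max_a q$, the **Bellman error** is
$$b=(1-\gamma)r+\gamma Pv-q.$$
Contraction gives $\|q-q^*\|\le H\|b\|$. If $q=q_1^*$ comes from a source task $M_1$, its Bellman error in a new task $M_2$ is
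$$b=(1-\gamma_2)(r_2-r_1)+(\gamma_2-\gamma_1)(P_1v_1^*-r_1)+\gamma_2(P_2-P_1)v_1^*.\tag{1}$$
With $H_2=1/(1-\gamma_2)$, this gives the classical bound
$$\|q_1^*-q_2^*\|\le\|r_1-r_2\|+H_2|\gamma_1-\gamma_2|+H_2\sup_{s,a}\mathrm{TV}\big(P_1(\cdot|s,a),P_2(\cdot|s,a)\big).\tag{2}$$

## 4 Target Transfer with the Relative Bellman Error

The target used by Q-learning at $(s,a)$ is $(1-\gamma)r(s,a)+\gamma v(s')$. Its mean absolute deviation is
$$\sigma(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big|v(s')-Pv(s,a)\big|.$$
Our safe condition allows a larger Bellman error wherever the target is noisy. Throughout, $\kappa=1280$. We have not optimized this constant.

> **Algorithm 1: Relative Bellman Error Safe Condition**
>
> **Input:** a source $q$ with values in $[0,1]$, a rank bound $d$ for the new task, and an accuracy $\varepsilon\le1$.
> 1. Compute $b$ and $\sigma$ for $q$ in the new task.
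> 2. Accept if $|b|\le\frac{\varepsilon}{4}\big(1-\gamma+\frac{\sigma}{\kappa d}\big)$ at every $(s,a)$. Otherwise reject.

The next theorem shows that an accepted source has error at most $\varepsilon$.

**Theorem 1.** *Let $M$ have rank at most $d$, and let $q$ take values in $[0,1]$. Suppose that, at every $(s,a)$,*
$$|b|\le(1-\gamma)\zeta+\eta\,\sigma,$$
*where $\zeta\ge0$ and $0\le\eta\le1/(2\kappa d)$. Then, at every $(s,a)$,*
$$|q^*-q|\le2\zeta+2\kappa d\,\eta\,q.$$
*The same bound holds for $|q^\pi-q|$ when $\pi$ is greedy for $q$.*

The proof needs two lemmas.

**Lemma 1.** *Let $\mathcal F$ be a family of probability measures spanning a space of dimension at most $d$.*

*(a) There is a measure $\nu$ of mass at most $2d$ with $\mu\le\nu$ for all $\mu\in\mathcal F$.*

*(b) If the measures live on $[0,1]$, there is a set $G\supseteq\{0,1\}$ of at most $4d+1$ points such that each $\mu\in\mathcal F$ gives mass at most $1/2$ to every open interval between consecutive points.*

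*Proof.* Let $e$ be the dimension of the span, and fix a basis. The family is bounded, so the absolute determinants of its $e$-tuples have a finite positive supremum. Choose $\mu_1,\dots,\mu_e\in\mathcal F$ attaining at least half of it. By Cramer's rule, each $\mu\in\mathcal F$ equals $\sum c_j\mu_j$ with $|c_j|\le2$. Take $\nu=2\sum\mu_j$.

For (b), take $0$, $1$, and those of the points $\min\{t:\nu[0,t]\ge j/2\}$, $1\le j\le4d-1$, that exist. Any open interval of $\nu$-mass greater than $1/2$ contains one of them. ∎

For a random variable $Y$, define the Jensen gap at level $x$ by
$$k_Y(x)=\mathbb E(Y-x)_+-(\mathbb EY-x)_+=\min\{\mathbb E(Y-x)_+,\ \mathbb E(x-Y)_+\}.$$
It equals half the mean absolute deviation when $x=\mathbb EY$. The next lemma shows that $O(d)$ fixed levels detect the deviation of every law in a low-rank family, however small that deviation is.

**Lemma 2.** *Let $\mathcal F$ be a family of laws on $[0,1]$ spanning a space of dimension at most $d$. There is a set $X\subset[0,1]$ with $|X|\le16d$ such that every $Y$ with law in $\mathcal F$ satisfies*
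$$\mathbb E|Y-\mathbb EY|\le80\max_{x\in X}k_Y(x).$$

*Proof.* Take $G$ from Lemma 1(b). Call the intervals between its consecutive points *cells*, and let $\psi(y)=\operatorname{dist}(y,G)$.

The tilted laws $\tilde\mu(dy)=\psi(y)\mu(dy)/\int\psi\,d\mu$, for $\mu\in\mathcal F$ with $\int\psi\,d\mu>0$, also span at most $d$ dimensions. Lemma 1(b) gives a second set $G'$ for them. For each tilted law there is $t'\in G'$ with
$$\tilde\mu[0,t']\ge\tfrac14,\qquad\tilde\mu[t',1]\ge\tfrac14.\tag{3}$$
Indeed, the first point of $G'$ satisfying the left inequality has $\tilde\mu[0,t')\le\frac14+\frac12$.

Let $X$ consist of:

- the points of $G$;
- the midpoints of the cells;
- the points $(t+t')/2$, where $t'\in G'$ is interior to a cell and $t$ is an endpoint of that cell.

Then $|X|\le(4d+1)+4d+2(4d-1)\le16d$.

Fix $Y$ with law $\mu\in\mathcal F$. Put $m=\mathbb EY$ and $a=\frac12\mathbb E|Y-m|$, and assume $a>0$. We must find $x\in X$ with $k_Y(x)\ge a/40$.

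Let $[t,t^+]$ be a cell containing $m$, with midpoint $c$. By reflection we may assume $m\le c$. We are done unless
$$k_Y(t)=\mathbb E(t-Y)_+<\frac a{10},\qquad k_Y(c)=\mathbb E(Y-c)_+<\frac a{10}.\tag{4}$$
So assume (4).

Since $a=\mathbb E(m-Y)_+\le m-t+a/10$, we have $t^+-c\ge m-t\ge9a/10$. Markov's inequality gives $\Pr(Y\ge t^+)\le1/9$. The open cell has mass at most $1/2$, so
$$\Pr(Y\le t)\ge\tfrac14.\tag{5}$$

For all $y$ we have $\psi(y)\ge(y-t)_+-2(y-c)_+$. Also $\mathbb E(Y-t)_+\ge a$. Hence $\mathbb E\psi(Y)\ge4a/5$.

Moreover, $\psi(y)\le(t-y)_+$ for $y\le t$, and $\psi(y)\le(y-c)_+$ for $y\ge t^+$. By (4), both $\tilde\mu[0,t]$ and $\tilde\mu[t^+,1]$ are at most $1/8$. The point $t'$ in (3) therefore lies in $(t,t^+)$, and $x=(t+t')/2$ belongs to $X$.

For $y\ge t'$ we have $y-x\ge(y-t)/2\ge\psi(y)/2$. By (3),
$$\mathbb E(Y-x)_+\ge\tfrac18\mathbb E\psi(Y).$$
For $y\le t'$ we have $\psi(y)\le(t-y)_++(t'-t)$. By (5) and (3),
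$$\mathbb E(x-Y)_+\ge\mathbb E(t-Y)_++\frac{t'-t}{8}\ge\tfrac18\mathbb E[\psi(Y);Y\le t']\ge\tfrac1{32}\mathbb E\psi(Y).$$
Thus $k_Y(x)\ge a/40$. ∎

*Proof of Theorem 1.* The laws of $v(s')$ under the measures $P(\cdot|s,a)$ span at most $d$ dimensions. Let $X$ be the set given by Lemma 2.

Start at $(s_0,a_0)$ and then follow any stationary policy $\pi$. A subscript $t$ denotes evaluation at $(s_t,a_t)$. Put
$$g_t=v(s_t)-q_t\ge0,\qquad\Gamma=\mathbb E\sum_{t\ge1}\gamma^tg_t,\qquad B=\mathbb E\sum_{t\ge0}\gamma^t|b_t|.$$
Summing the definition of $b$ along the trajectory gives
$$q^\pi(s_0,a_0)+\Gamma=q_0+\mathbb E\sum_{t\ge0}\gamma^tb_t.\tag{6}$$

Fix $x\in X$ and let $f(y)=(y-x)_+$. The Jensen gap at time $t$ is
$$k_t(x)=\mathbb E_tf(v(s_{t+1}))-f((Pv)_t),$$
where $\mathbb E_t$ conditions on $(s_t,a_t)$. The function $f$ is convex, nondecreasing and 1-Lipschitz, and $f(r_t)\le r_t$. Therefore
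$$f(q_t)\le(1-\gamma)r_t+\gamma f((Pv)_t)+(b_t)_-,\qquad f(v(s_{t+1}))\le f(q_{t+1})+g_{t+1}.$$
Together these give
$$\gamma k_t(x)\le\gamma\mathbb E_tf(q_{t+1})-f(q_t)+\gamma\mathbb E_tg_{t+1}+(1-\gamma)r_t+(b_t)_-.$$

Multiply by $\gamma^t$, take expectations and sum. The first two terms telescope to $-f(q_0)\le0$. Using (6),
$$\mathbb E\sum_t\gamma^{t+1}k_t(x)\le\Gamma+q^\pi(s_0,a_0)+\mathbb E\sum_t\gamma^t(b_t)_-\le q_0+B.$$
Lemma 2 gives $\sigma_t\le80\sum_{x\in X}\gamma k_t(x)$. Hence
$$\mathbb E\sum_t\gamma^t\sigma_t\le\kappa d\,(q_0+B).\tag{7}$$

The hypothesis now yields $B\le\zeta+\kappa d\eta(q_0+B)$. Since $B$ is finite and $\kappa d\eta\le1/2$,
$$B\le2\zeta+2\kappa d\eta\,q_0\qquad\text{for every }\pi.$$
By (6), $q^\pi(s_0,a_0)\le q_0+B$ for every $\pi$. For the greedy policy $\Gamma=0$, so also $q^\pi(s_0,a_0)\ge q_0-B$. Both claims follow. ∎

We can now bound the distance between two MDPs.

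**Proposition 1.** *Let $M_2$ have rank at most $d$, and let $M_1$ be any MDP on the same spaces. Suppose that $|P_1-P_2|\le\eta P_2$ as measures at every $(s,a)$, with $\eta\le1/(2\kappa d)$. Then*
$$|q_1^*-q_2^*|\le2\|r_1-r_2\|+2H_2|\gamma_1-\gamma_2|+2\kappa d\,\eta\,q_1^*.$$

*Proof.* Fix $(s,a)$. The signed measure $P_2-P_1$ has total mass zero. We may therefore subtract the constant $P_2v_1^*(s,a)$ from $v_1^*$ in the last term of (1), and that term is then at most $\eta\sigma$ in absolute value. Apply Theorem 1 with $\zeta=\|r_1-r_2\|+H_2|\gamma_1-\gamma_2|$. ∎

When only the transitions differ, the distance $\|Q_1^*-Q_2^*\|$ used by Wang et al. is thus $O(d\eta H)$. Their Proposition 1 gives $O(\eta H^2)$.

## 5 Length of Transfer Paths

For tasks indexed by a real parameter, define the **length** of the family as the supremum of $\sum_i\|q^*_{i+1}-q^*_i\|$ over finite increasing sequences of parameters.

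If the length is $\ell$, a maximal $\varepsilon$-separated set of these Q-functions has at most $1+\ell/\varepsilon$ members. That many sources approximate every task in the family to within $\varepsilon$.

Theorem 2 treats the transitions and Theorem 3 treats the discount factor.

**Theorem 2.** *Fix $r$ and $\gamma$, and let $P_0,P_1$ have rank at most $d$. The family $P_\theta=(1-\theta)P_0+\theta P_1$, $0\le\theta\le1$, has length at most $1+8\kappa d\ln H$.*

*Proof.* By (2), the two end intervals of width $1/(2H)$ contribute at most $1$ in total.

Between them, $P_\theta$ has rank at most $2d$, and
$$|P_{\theta'}-P_\theta|\le\frac{|\theta'-\theta|}{\min(\theta,1-\theta)}P_\theta.$$
Refining a partition can only increase its sum. Apply Proposition 1 on finer and finer partitions. The middle part has length at most
$$4\kappa d\int_{1/(2H)}^{1-1/(2H)}\frac{d\theta}{\min(\theta,1-\theta)}=8\kappa d\ln H.\qquad∎$$

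For the discount factor, a much weaker assumption than low rank suffices.

**Definition.** The kernel $P$ is **$(C,\tau)$-Doeblin**, with $C,\tau\ge1$, if there is a measure $\nu$ of mass at most $C$ with the following property. Whenever $\nu(D)<1$, the exit time $\min\{t\ge0:s_t\notin D\}$ has mean at most $\tau$, from every state and under every stationary deterministic policy.

There are three basic examples.

- A finite MDP is $(|\mathcal S|,1)$-Doeblin, by the counting measure.
- Suppose that the law of $s_m$ is at most $K\mu$ for a fixed probability measure $\mu$, from every state and under every policy. Then $P$ is $(2K,2m)$-Doeblin, with $\nu=2K\mu$. This covers all bounded transition densities on a bounded region, however irregular.
- By Lemma 1(a) and the previous example, rank $d$ implies $(4d,2)$-Doeblin.

The condition permits several recurrent classes and arbitrarily slow mixing.

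**Theorem 3.** *Let $P$ be $(C,\tau)$-Doeblin and fix $r$. The family $\gamma\in[0,1)$ has length at most*
$$2C^2+3C+1+\ln(2\tau).$$
*At each state, $\gamma\mapsto v^*_\gamma(s)$ has total variation at most $4C+1+\ln(2\tau)$. In particular, the length is at most $47d^2$ at rank $d$.*

We first set up the proof. Put $L=2\tau$ and take discount factors
$$1-1/L\le\gamma_1<\dots<\gamma_N<1.$$
Let $v_i$ and $\pi_i$ be the optimal value and an optimal stationary deterministic policy at $\gamma_i$. Write $P_i=P^{\pi_i}$ and $h_i=P_iv_i-r^{\pi_i}$, so that $|h_i|\le1$.

For any bounded $Z$, the function $y=v_i+(\gamma-\gamma_i)Z$ satisfies
$$T^{\pi_i}_\gamma y-y=(\gamma-\gamma_i)(h_i+\gamma P_iZ-Z).\tag{8}$$

Let $Z_i$ be the unique bounded solution of the contractive equation
$$Z_i=\max(0,\ h_i+\gamma_iP_iZ_i).$$
It measures how far the rewards can lag behind the value before a stopping time. Define the **score**
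$$m_i(s)=\begin{cases}v_i(s)+L(1-\gamma_i)&\text{if }Z_i(s)\le L,\\0&\text{otherwise.}\end{cases}$$
Put
$$\varphi_i=\max_{j\ge i}m_j,\qquad\eta_i=\int(\varphi_i-\varphi_{i+1})\,d\nu\quad(i<N).$$
The functions $\varphi_i$ are nonincreasing in $i$ and lie in $[0,2]$. Hence
$$\sum_i\eta_i\le2C.\tag{9}$$

The next two lemmas transfer a source to shorter and to longer horizons.

**Lemma 3.** *If $\gamma\le\gamma_j$, then $v^{\pi_j}_\gamma\ge m_j-L(1-\gamma)$.*

*Proof.* Since $Z_j\ge0$, we have $h_j+\gamma P_jZ_j-Z_j\le0$. By (8) and comparison,
$$v_\gamma^{\pi_j}\ge v_j-(\gamma_j-\gamma)Z_j.$$
This proves the claim where $Z_j\le L$. Elsewhere the claimed lower bound is negative. ∎

**Lemma 4.** *For each $i<N$ there is one policy whose value is at least $v_i-\eta_i$ at every state and for every $\gamma\in[\gamma_i,\gamma_{i+1}]$. It follows $\pi_i$ and switches at most once, to some $\pi_j$ with $j>i$.*

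*Proof.* Let $D=\{\varphi_i-\varphi_{i+1}>\eta_i\}$. The definition of $\eta_i$ gives $\nu(D)<1$.

Let $W$ be the unique bounded solution of
$$W=\begin{cases}h_i+\gamma_iP_iW&\text{on }D,\\ \max(L,\ h_i+\gamma_iP_iW)&\text{outside }D.\end{cases}$$
We claim that $W\ge0$. This is clear outside $D$. From a state in $D$, iterate the equation until the exit time $T$. Since $\gamma_i^T\ge1-(1-\gamma_i)T$,
$$W\ge-\mathbb ET+L\,\mathbb E\gamma_i^T\ge-\tau+L\big(1-(1-\gamma_i)\tau\big)\ge0.$$
Thus $W\ge\max(0,h_i+\gamma_iP_iW)$ everywhere. Iterating this monotone contraction gives $Z_i\le W$.

Let $U=\{s\notin D:W(s)=L\}$. The policy follows $\pi_i$ until it first reaches some $s\in U$. It then follows $\pi_{j(s)}$ forever, where $j(s)>i$ is the first index with $m_{j(s)}(s)=\varphi_{i+1}(s)$. This policy does not depend on $\gamma$.

Fix $\gamma\in[\gamma_i,\gamma_{i+1}]$. Let $u$ be the value of the policy, and put $y=v_i+(\gamma-\gamma_i)W\ge v_i$.

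Outside $U$ we have $u=T^{\pi_i}_\gamma u$ and $W=h_i+\gamma_iP_iW$. By (8),
$$T^{\pi_i}_\gamma y-y=(\gamma-\gamma_i)^2P_iW\ge0.$$

On $U$ we have $Z_i\le L$ and $m_i\le\varphi_{i+1}+\eta_i$. By Lemma 3,
$$y=m_i-L(1-\gamma)\le\varphi_{i+1}-L(1-\gamma)+\eta_i\le u+\eta_i.$$

Comparison applied to $y-\eta_i$ gives $u\ge y-\eta_i\ge v_i-\eta_i$. ∎

*Proof of Theorem 3.* By (2), the range $[0,1-1/L]$ has length at most $\ln L$. It remains to treat a sequence $\gamma_1,\dots,\gamma_N$ as above.

Put $\Delta_i=v_{i+1}-v_i$ and $\delta_i=\gamma_{i+1}-\gamma_i$. Lemma 4 gives $\Delta_i\ge-\eta_i$. By (9), at every state,
$$\sum_i|\Delta_i(s)|\le v_N(s)-v_1(s)+2\sum_i\eta_i\le1+4C.$$

For the sup norm we must also bound the increases. Let $\rho_i=\int(\Delta_i+\eta_i)\,d\nu\ge0$. Telescoping and (9) give $\sum_i\rho_i\le C+2C^2$.

The set $D'=\{\Delta_i+\eta_i>\rho_i\}$ has $\nu(D')<1$. Also $T^{\pi_{i+1}}_{\gamma_{i+1}}v_i\le v_i+\delta_i$, so
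$$\Delta_i\le\delta_i+\gamma_{i+1}P_{i+1}\Delta_i.$$
Iterating until the exit from $D'$ gives $\Delta_i\le\tau\delta_i+\rho_i$. Since $\sum_i\delta_i\le1/(2\tau)$,
$$\sum_i\|\Delta_i\|\le\sum_i(\eta_i+\rho_i+\tau\delta_i)\le2C^2+3C+\tfrac12.\tag{10}$$
Finally, $\|q^*_{\gamma_{i+1}}-q^*_{\gamma_i}\|\le\delta_i+\|\Delta_i\|$, which adds at most $1/2$. ∎

**Corollary 1.** *In a Doeblin MDP, $v^*_\gamma$ converges uniformly as $\gamma\to1$. If $V_n$ is the optimal undiscounted $n$-step value, then $V_n/n$ converges uniformly to the same limit.*

*Proof.* Finite length gives the first claim. The second follows by the argument of Neyman (2003).

Let $w_n=v^*_{1-1/n}$ and $\Psi u=\max_a(r+Pu)$. Then $nw_n=\Psi((n-1)w_n)$ and $V_n=\Psi V_{n-1}$. Since $\Psi$ is nonexpansive, induction gives
$$\|V_n-nw_n\|\le\sum_{k<n}k\|w_{k+1}-w_k\|.$$
The right side is $o(n)$ by Kronecker's lemma. ∎

We make three remarks.

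**(1) Absolute deviations are summable.** For $q=q^*$, inequality (7) bounds the discounted sum of mean absolute deviations by $\kappa d$, under every stationary policy. The usual total variance argument bounds the sum of their squares, which gives only $O(\sqrt H)$ for this quantity.

**(2) Finitely many sources serve all horizons.** At rank $d$, at most $1+47d^2/\varepsilon$ source Q-functions approximate $q^*_\gamma$ for every $\gamma\in[0,1)$. The numbers of states and actions play no role.

**(3) No topology is needed.** Corollary 1 extends the uniform convergence of averages in the Yosida–Kakutani theorem to controlled chains. Rewards and transitions need only be measurable.

## 6 Discussion of a Safe Condition across Discount Factors

Theorem 3 shows that a few good sources exist. We now show how to recognize and find them when $\nu$ and $\tau$ are known. For sources $\gamma_1<\dots<\gamma_N$ as in Section 5, put
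$$e_i=\|v_{i+1}-v_i\|+2\eta_i+\delta_i.$$
This uses only fixed points computed at the source discount factors. Call the gap $[\gamma_i,\gamma_{i+1}]$ **safe** if $e_i\le\varepsilon$.

**Theorem 4.** *For every $\gamma$ in a safe gap, $\|q^*_\gamma-q^*_{\gamma_i}\|\le\varepsilon$, and the policy of Lemma 4 has value at least $v^*_\gamma-\varepsilon$. For any choice of sources, at most $10C^2/\varepsilon$ gaps are unsafe.*

*Proof.* Write $\alpha=\gamma_i$, $\beta=\gamma_{i+1}$ and $\gamma=\lambda\alpha+(1-\lambda)\beta$. Consider the convex combination
$$w=\frac{\lambda\alpha v_i+(1-\lambda)\beta v_{i+1}}{\gamma}.$$
Averaging the two Bellman inequalities gives, for every action,
$$(1-\gamma)r+\gamma Pw\le\lambda v_i+(1-\lambda)v_{i+1}=w+\lambda\frac{\gamma-\alpha}{\gamma}(v_i-v_{i+1}).$$
Here $v_i-v_{i+1}\le\eta_i$, and
$$\lambda\frac{\gamma-\alpha}{\gamma}\le\lambda\frac{\beta-\alpha}{\beta}=1-\frac\gamma\beta\le1-\gamma.$$
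Comparison gives $v^*_\gamma\le w+\eta_i\le v_i+\|\Delta_i\|+\eta_i$. Together with Lemma 4, this proves the claims about a safe gap.

By (9) and (10), $\sum_ie_i\le2C^2+7C+1\le10C^2$. This bounds the number of unsafe gaps. ∎

To cover $[1-1/L,\,1-1/H]$ for $H>L$, start with its endpoints and measure widths in the variable $\ln\frac1{1-\gamma}$. In each round, bisect every unsafe gap wider than $\varepsilon/2$. In a narrower gap, (2) already shows that $q^*_{\gamma_i}$ is $\varepsilon$-accurate and $\pi_i$ is $\varepsilon$-optimal.

Safe gaps stay safe, because $\varphi_i-\varphi_{i+1}=(m_i-\varphi_{i+1})_+$ cannot increase when sources are added elsewhere. The procedure therefore solves at most
$$2+\frac{10C^2}{\varepsilon}\left\lceil\log_2\frac{2\ln H}{\varepsilon}\right\rceil$$
source tasks. A grid based on (2) uses order $\varepsilon^{-1}\ln H$.

## 7 Worst-Case Examples

We first show that the factor $d$ in Theorem 1 and Proposition 1 is necessary. Take $n\ge2$ consecutive stages, each passed with probability $1/n$. A failure leads to an absorbing sink. Passing all stages leads to an absorbing goal, the only state with a reward.

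Multiplying the passing probabilities by $1+\eta$ multiplies the initial value by $(1+\eta)^n$, while the rank is at most $n+2$. All next-state laws of the original chain are dominated by a measure of mass at most $3$. So the Doeblin condition cannot replace low rank in these two results.

The orders in Theorems 2 and 3 are attained as well.

**Theorem 5.** *There are absolute constants $c,d_0>0$ such that the following hold for every $d\ge d_0$.*

*(a) For every $\varepsilon\le1/12$, some MDP with at most $d$ states has length at least $cd^2$ in the discount factor. Any set of functions approximating all its $q^*_\gamma$ to within $\varepsilon$ has at least $cd^2/\varepsilon$ members.*

*(b) For every $H\ge e^d$, some segment of transition kernels on at most $d$ states has length at least $cd\ln H$.*

*Proof of (a).* Let $n=\lfloor(d-1)/2\rfloor$ and let $K$ be large. Use an absorbing sink of reward $0$ and the following states, for $1\le i,j\le n$.

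- State $x_j$ has reward $1$. It moves to the sink with probability $p_j=K^{-j(n+1)}$ and otherwise stays.
- State $y_i$ has reward $0$. Under action $j$ it moves to $x_j$ with probability $p_{ij}=K^{-(j-1)(n+1)-i}$ and otherwise stays.

With $T=\gamma/(1-\gamma)$,
$$v^*(x_j)=\frac1{1+Tp_j},\qquad v^*(y_i)=\max_j\frac{Tp_{ij}}{1+Tp_{ij}}\,v^*(x_j).$$

Set $T=z/p_{ij}$ and let $K\to\infty$. Then $v^*(x_{j'})\to\mathbf 1\{j'\ge j\}$. Also $v^*(y_{i'})$ tends to $1$ for $i'<i$, to $z/(1+z)$ for $i'=i$, and to $0$ for $i'>i$.

For each pair $(i,j)$, let $z/(1+z)$ run over $[1/4,3/4]$. These ranges of $T$ are disjoint for large $K$, so the length is at least $n^2/2-o(1)$.

A grid of spacing $3\varepsilon$ in each range gives at least $n^2/(6\varepsilon)$ limit vectors, pairwise at least $3\varepsilon$ apart. For large $K$, the corresponding values, and hence the Q-functions, are more than $2\varepsilon$ apart. No function approximates two of them. ∎

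*Proof of (b).* A **trial** consists of two states. In the first, the agent chooses a scale $\omega\in(0,1]$. The trial ends *good* with probability $\theta\omega/3$ and *bad* with probability $\omega^2/3$. It moves to the second state with probability $\theta/3$, and otherwise stays. From the second state it ends bad with probability $\theta$, and otherwise returns to the first.

All these probabilities are affine in $\theta$. For fixed $\omega$, the trial lasts at most $6/\omega^2$ steps on average. It ends good with probability $f(\theta/\omega)$, where
$$f(u)=\frac1{1+u+1/u}.$$

Let $\Omega=\{4^{-1},\dots,4^{-m}\}$. Consider $\theta=u4^{-k}$ with $1\le k\le m$ and $u\in J=[5/4,7/4]$. The largest good probability using scales in $\Omega$ is $p(u)=f(u)$. The smallest bad probability using scales in $2\Omega$ is $\bar p(u)=1-f(u/2)$.

On $J$, the derivatives of $\ln p$ and $\ln\bar p$ lie in $[-c_2,-c_1]$ for absolute constants $0<c_1\le c_2$. Fix an integer $l\ge1+c_2/c_1$ and put
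$$F_1=\bar p^{\,ln}/p^n,\qquad F_2=1/p^n.$$
Then $(\ln F_1)'\le-c_1n$ and $(\ln F_2)'\ge c_1n$. Take a grid $u_1<u_2<\cdots$ in $J$ of spacing $4/(c_1n)$. It has order $n$ points.

The MDP has a hub and two absorbing states, WIN and LOSE. The reward is $1$ at WIN and $0$ elsewhere. The hub has one action for each even index $a$. This action selects one of three branches, with probabilities proportional to $1$, $1/(8F_1(u_a))$ and $1/(8F_2(u_a))$:

1. Run $n$ trials with scales in $\Omega$. Go to WIN if all are good, and return to the hub at the first bad one.
2. Run $l\cdot n$ trials with scales in $2\Omega$. Go to LOSE if all are bad, and return to the hub at the first good one.
3. Go to LOSE.

This uses $O(n)$ states. Duplicating actions gives all states the same action set. Under action $a$, the smallest possible odds of LOSE against WIN are
$$\frac{F_1(u)}{8F_1(u_a)}+\frac{F_2(u)}{8F_2(u_a)}.$$

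At an odd grid point, these odds are at least $e^4/8>4$ for every $a$. Hence $v^*(\text{hub})\le1/5$ there.

At an even grid point $u_a$, action $a$ with the best scales gives odds $1/4$, so it wins with probability $4/5$. Each round from the hub lasts $O(n16^m)$ steps on average and ends in WIN with probability at least $e^{-O(n)}$. The mean absorption time is therefore at most $e^{c_3(m+n)}$ for an absolute constant $c_3$. Discounting loses at most this time divided by $H$. So $v^*(\text{hub})\ge7/10$ there when $H\ge10e^{c_3(m+n)}$.

For each of the $m$ values of $k$, the value thus makes order $n$ swings of size at least $1/2$. Taking $n$ and $m$ to be small constant multiples of $d$ and $\ln H$ proves the claim. ∎

## 8 Conclusion

We showed that in low-rank MDPs the rank, in place of the horizon, controls the error of a transferred Q-function once its Bellman error is measured against the noise of its target. We also determined the worst-case length of transfer paths. It is $\Theta(d\log H)$ in the transitions and $\Theta(d^2)$ in the discount factor, and the second bound extends to all Doeblin MDPs.

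Our safe conditions use exact expectations, as does the test of Wang et al. We have not determined how many samples are needed to check them.

## References

- Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bewley, T., and Kohlberg, E. 1976. The asymptotic theory of stochastic games. *Math. Oper. Res.*
- Bolte, J.; Gaubert, S.; and Vigeral, G. 2015. Definable zero-sum stochastic games. *Math. Oper. Res.*
- Csáji, B. C., and Monostori, L. 2008. Value function based reinforcement learning in changing Markovian environments. *JMLR*.
- Feng, F.; Yin, W.; and Yang, L. F. 2019. How does an approximate model help in reinforcement learning? arXiv:1912.02986.
- Jin, C.; Yang, Z.; Wang, Z.; and Jordan, M. I. 2020. Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
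- Mertens, J.-F., and Neyman, A. 1981. Stochastic games. *Int. J. Game Theory*.
- Neyman, A. 2003. Stochastic games and nonexpansive maps. In *Stochastic Games and Applications*.
- O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*
- Renault, J. 2011. Uniform value in dynamic programming. *J. Eur. Math. Soc.*
- Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*
- Tang, Y.; Rowland, M.; Munos, R.; and Valko, M. 2021. Taylor expansion of discount factors. arXiv:2106.06170.
- Vigeral, G. 2013. A zero-sum stochastic game with compact action sets and no asymptotic value. arXiv:1301.4540.
- Wang, Y.; Meng, Q.; et al. 2018. Target transfer Q-learning and its convergence analysis. arXiv:1809.08923.
- Williams, R. J., and Baird, L. C. 1993. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.
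- Yosida, K., and Kakutani, S. 1941. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Ann. of Math.*
- Zhang, Z.; Ji, X.; and Du, S. S. 2022. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922.
- Zhang, Z.; Lee, J. D.; Chen, Y.; and Du, S. S. 2024. Horizon-free regret for linear Markov decision processes. *ICLR*.
- Zhou, R.; Zhang, Z.; Fazel, M.; and Du, S. S. 2026. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
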